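# Exact volume sampling by adaptive randomized pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive randomized pivoting (ARP) selects $k$ rows of a matrix $A$ by volume sampling on a random sketch $A\Omega$. This paper asks how the selected rows compare with a volume sample from $A$ itself. For a complex Gaussian sketch with exactly $k$ columns, ARP gives every subset at least half of its volume sampling probability, and the factor $1/2$ is sharp. One further matrix–vector product supplies an acceptance test, passed with probability greater than $1/7$, after which the subset is an *exact* volume sample. Consequently, exact volume sampling takes $\Theta(k)$ matrix–vector products, whatever the dimensions and singular values of $A$.

## 1. Introduction

Volume sampling is the standard against which methods for row and column subset selection are measured. Given $A\in\mathbb C^{m\times n}$ of rank at least $k$, it draws $k$ row indices from the distribution $\operatorname{VS}_k(A)$ with probabilities
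$$
\operatorname{vs}(\mathsf T):=\frac{\det H(\mathsf T,\mathsf T)}{e_k(H)},\qquad H:=AA^*,\quad |\mathsf T|=k. \tag{1.1}
$$
Here $e_k(H)$ is the sum of the $k\times k$ principal minors of $H$, which equals the $k$th elementary symmetric polynomial of its eigenvalues. The distribution is also called the $k$-DPP with kernel $H$.

Volume sampling has essentially optimal approximation guarantees [DRVW06, GS12], but it is costly. The classical exact sampler diagonalizes $H$ [HKPV06, KT11]. Given the entries of $H$, intermediate sampling produces exact samples in $\widetilde{\mathcal O}((mk^6+k^9)\sqrt k)$ operations [DCV19, CDV20], and Markov chains produce approximate samples in $\widetilde{\mathcal O}(mk^{1.38})$ operations [ALV22]. Given matrix–vector products with $A$, Deshpande and Rademacher [DR10] obtain $(1+\varepsilon)$-approximate samples from a sketch with $\mathcal O(k^2\varepsilon^{-2}\log m)$ columns.

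### 1.1. What does ARP sample?

The ARP algorithm of Cortinovis and Kressner [CK24] uses a much smaller sketch. It forms $Y=A\Omega$ with a random $\Omega\in\mathbb C^{n\times k}$, computes $Q=\operatorname{orth}(Y)$, and selects a row set $\mathsf S$ by randomly pivoted QR on $Q^*$. The best approximation from these rows is
$$
\widehat A:=A\,A(\mathsf S,:)^\dagger A(\mathsf S,:).
$$
Epperly [Epp25] analyzed and accelerated ARP using the fact that $\mathsf S\sim\operatorname{VS}_k(Q)$ conditionally on $Q$. Later treatments also take the basis as given [GX26, EKN26].

This leaves a natural question. *After averaging over the sketch, how far is $\mathsf S$ from a volume sample of $A$?*

The two distributions are not equal. For $A=\operatorname{diag}(1,\sqrt\varepsilon)$ and $k=1$, volume sampling picks the second row with probability about $\varepsilon$. With a complex Gaussian sketch, ARP picks it with probability about $\varepsilon\log(1/\varepsilon)$, as Proposition 3.1 shows. Our first theorem says that ARP can overweight a subset in this way but can never underweight one by much.

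**Theorem 1.1 (ARP versus volume sampling).** *Let $A$ have rank at least $k$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Run ARP with a complex Gaussian $\Omega\in\mathbb C^{n\times k}$. Then*
$$
\mathbb P\{\mathsf S=\mathsf T\}\ge\tfrac12\operatorname{vs}(\mathsf T)\quad\text{for every }\mathsf T, \tag{1.2}
$$
*and the constant $1/2$ cannot be increased. Moreover, the total variation distance satisfies*
$$
\frac12\sum_{\mathsf T}\bigl|\mathbb P\{\mathsf S=\mathsf T\}-\operatorname{vs}(\mathsf T)\bigr|\le\Bigl(\sum_{i=1}^k\frac{\sigma_{k+i}^2}{\sigma_{k+1-i}^2}\Bigr)^{-1/2}. \tag{1.3}
$$

For example, if $\sigma_j=j^{-\beta}$ for $j\le 2k$ with $\beta$ fixed, the distance is $\mathcal O(k^{-1/2})$.

Inequality (1.2) suggests using ARP as the proposal in a rejection sampler. The obstacle is that neither side of (1.2) can be evaluated from a small sketch. Our second theorem avoids evaluating them. It uses only the vector that one would compute anyway to estimate the approximation error.

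**Theorem 1.2 (Exact volume sampling).** *In the setting of Theorem 1.1, draw one more complex Gaussian vector $\omega$ and form $y:=(A-\widehat A)\omega$. Accept $\mathsf S$ with probability*
$$
\prod_{i=1}^k\frac{\sigma_i(Y)^2}{\sigma_i([\,Y\ \ y\,])^2}. \tag{1.4}
$$
*Conditionally on acceptance, $\mathsf S\sim\operatorname{VS}_k(A)$. The overall probability of acceptance exceeds $1/7$.*

### 1.2. Contributions and outline

To our knowledge, Theorem 1.2 gives the first exact volume sampler that uses $\mathcal O(k)$ matrix–vector products in expectation. Compared with [DR10], it removes a factor $k\varepsilon^{-2}\log m$ from the number of products and eliminates the sampling error.

Section 2 collects the Gaussian identities we need. Section 3 computes the distribution of ARP and proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 gives a variant that sees only a nonadaptive sketch with $3k$ columns and returns an exact sample with probability at least $1/2$. Section 6 states the consequences for low-rank approximation. Appendix A shows that the constant in (1.2) is sharp and that every exact sampler needs at least $k$ products.

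## 2. Adaptive randomized pivoting with a Gaussian embedding

A *Gaussian* matrix or vector has independent entries with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. The matrix $A$ may be real, in which case each product with a complex vector costs two real products. We work in exact arithmetic and charge $\mathcal O(m\ell^2)$ operations for the SVD of an $m\times\ell$ matrix.

Write $\rho:=\operatorname{rank}A$, $\lambda_j:=\sigma_j^2$, and $A_{\mathsf T}:=A(\mathsf T,:)$. We use one property of randomly pivoted QR: on a matrix with orthonormal rows, it performs volume sampling [HKPV06; Epp25, sec. 3.2]. Thus
$$
\mathbb P\{\mathsf S=\mathsf T\mid\Omega\}=|\det Q(\mathsf T,:)|^2=\frac{|\det(A_{\mathsf T}\Omega)|^2}{\det(Y^*Y)}. \tag{2.1}
$$
Sets with $\operatorname{vs}(\mathsf T)=0$ are never selected, and we disregard them. For any other set, let $V_{\mathsf T}\in\mathbb C^{n\times k}$ be an orthonormal basis for the range of $A_{\mathsf T}^*$. Then
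$$
\det(A_{\mathsf T}CA_{\mathsf T}^*)=\det H(\mathsf T,\mathsf T)\cdot\det(V_{\mathsf T}^*CV_{\mathsf T})\quad\text{for all }C\in\mathbb C^{n\times n}. \tag{2.2}
$$

We also use two standard Gaussian identities. If $B\in\mathbb C^{k\times n}$ and $\Omega\in\mathbb C^{n\times\ell}$ is Gaussian with $\ell\ge k$, then
$$
\mathbb E\det(B\Omega\Omega^*B^*)=\frac{\ell!}{(\ell-k)!}\det(BB^*). \tag{2.3}
$$
If $\Theta$ is positive semidefinite (psd), $\omega$ is a Gaussian vector, and $F\ge0$, then
$$
\mathbb E\bigl[F(\omega)e^{-\omega^*\Theta\omega}\bigr]=\frac{\mathbb E\,F\bigl((I+\Theta)^{-1/2}\omega\bigr)}{\det(I+\Theta)}. \tag{2.4}
$$

The difficulty in averaging (2.1) is the determinant in the denominator. The next lemma trades it for a weight on a single column. For a positive definite matrix $W$ with eigenvalues $w_1,\dots,w_\ell$, let $f_W$ be the density of a sum of independent exponential variables with rates $w_1,\dots,w_\ell$.

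**Lemma 2.1 (Inverse determinants).** *Let $\Omega\in\mathbb C^{n\times\ell}$ be Gaussian with $\ell\le\rho$ and first column $\omega_1$, and set $W:=\Omega^*A^*A\Omega$. Suppose $F\ge0$ satisfies $F(\Omega U)=F(\Omega)$ for all unitary $U$. Then, for $t>0$,*
$$
\mathbb E\Bigl[F(\Omega)\frac{f_W(t)}{\det W}\Bigr]=\frac{t^{\ell-1}}{(\ell-1)!}\,\mathbb E\bigl[F(\Omega)e^{-t\|A\omega_1\|^2}\bigr].
$$

*Proof.* Almost surely, $W$ is positive definite. Let $x\in\mathbb C^\ell$ have density $\pi^{-\ell}\det(W)e^{-x^*Wx}$. Diagonalizing $W$ shows that $\|x\|^2$ has density $f_W$. The ball $\{\|x\|^2\le t\}$ has volume $\pi^\ell t^\ell/\ell!$, so polar coordinates give
$$
\frac{f_W(t)}{\det W}=\frac{t^{\ell-1}}{(\ell-1)!}\,\mathbb E_u\,e^{-t\|A\Omega u\|^2},
$$
where $u$ is uniform on the unit sphere. Multiply by $F(\Omega)$ and average over $\Omega$. By unitary invariance, we may replace $u$ by the first coordinate vector. ∎

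## 3. Comparison between ARP and volume sampling

The analysis is organized around the functions
$$
q_j(t):=\frac{t\lambda_j}{1+t\lambda_j}\quad(1\le j\le\rho),\qquad p(t):=\frac{t^ke_k(H)}{\det(I+tH)}.
$$
All integrals in $t$ run over $(0,\infty)$, and we often suppress the argument $t$.

### 3.1. The distribution of the pivots

**Proposition 3.1 (Distribution of ARP).** *The subset selected by ARP satisfies*
$$
R(\mathsf T):=\frac{\mathbb P\{\mathsf S=\mathsf T\}}{\operatorname{vs}(\mathsf T)}=\int p(t)\operatorname{tr}\bigl[V_{\mathsf T}^*(I+tA^*A)^{-1}V_{\mathsf T}\bigr]\frac{dt}{t}. \tag{3.1}
$$

*Proof.* Apply Lemma 2.1 with $\ell=k$ and $F(\Omega)=|\det(V_{\mathsf T}^*\Omega)|^2$, and integrate over $t$. The matrix $V_{\mathsf T}^*\Omega$ is a $k\times k$ Gaussian. Rotating its first column onto a coordinate axis and using (2.3) gives
$$
\mathbb E[F(\Omega)\mid\omega_1]=(k-1)!\,\|V_{\mathsf T}^*\omega_1\|^2.
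$$
Therefore, by (2.1) and (2.2),
$$
\mathbb P\{\mathsf S=\mathsf T\}=\det H(\mathsf T,\mathsf T)\int t^{k-1}\,\mathbb E\bigl[\|V_{\mathsf T}^*\omega_1\|^2e^{-t\|A\omega_1\|^2}\bigr]\,dt.
$$
Evaluate the expectation using (2.4) with $\Theta=tA^*A$. ∎

If $\rho=k$, the trace in (3.1) does not depend on $\mathsf T$, so ARP is already exact. In that case $y=0$ and the test (1.4) always accepts. For the rest of Sections 3 and 4, we therefore assume $\rho>k$.

Under this assumption, $p(t)=\mathcal O(\min\{t,1/t\})$, so $h:=\int p\,dt/t$ is finite. Integrating the identity $p'=p\,(k-\sum_jq_j)/t$ gives
$$
\int p\sum_{j=1}^\rho q_j\,\frac{dt}{t}=kh. \tag{3.2}
$$

### 3.2. A race of clocks

Integrals against $p$ have a probabilistic meaning. Consider $\rho$ independent clocks, where clock $j$ rings at a time $\tau_j$ with distribution function $q_j$. Its density is
$$
\frac{q_j(1-q_j)}{t}=\frac{\lambda_j}{(1+t\lambda_j)^2}.
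$$
Then $p(t)$ is the probability that exactly $k$ clocks have rung by time $t$.

The first $k$ clocks to ring form a *Pareto sample* in the sense of Rosén [Ros97]. For diagonal $A$, Proposition 3.1 says that ARP is exactly Pareto sampling, while volume sampling is known in that setting as conditional Poisson sampling. The similarity of these two designs is familiar in survey statistics [BTL06].

Let $a$ and $b$ be the indices of the $k$th and $(k+1)$st clocks to ring, and put $U_j:=q_j(\tau_j)$.

**Lemma 3.2 (Clock identity).** *For nonnegative functions $\psi_1,\dots,\psi_\rho$ on $(0,1)$,*
$$
\int p\sum_jq_j(1-q_j)\,\psi_j(q_j)\,\frac{dt}{t}=\mathbb E\bigl[U_a\psi_a(U_a)+(1-U_b)\psi_b(U_b)\bigr].
$$

*Proof.* Let $p_j^-(t)$ and $p_j^+(t)$ be the probabilities that exactly $k-1$ and exactly $k$ of the clocks other than $j$ have rung by time $t$. Then $p=q_jp_j^-+(1-q_j)p_j^+$. Substitute this expression into the $j$th summand. The density of $\tau_j$ on the event $\{a=j\}$ is $p_j^-q_j(1-q_j)/t$, and its density on $\{b=j\}$ is $p_j^+q_j(1-q_j)/t$. Summing over $j$ gives the claim. ∎

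**Lemma 3.3 (Consecutive clocks).** *We have $\mathbb P\{a\le k\}\ge\mathbb P\{b\le k\}$ and $\mathbb E[U_b-U_a]\le1/3$.*

*Proof.* Fix $i<j$. Condition on the times of all clocks other than $i$ and $j$, and on the event $\{a,b\}=\{i,j\}$. This event says that $\tau_i$ and $\tau_j$ both lie in the interval $\mathcal I$ between the $(k-1)$st and $k$th of the other times. We use the endpoints $0$ and $\infty$ when those times do not exist. Hence $\tau_i$ and $\tau_j$ are conditionally independent, with their original laws restricted to $\mathcal I$.

Since $\lambda_i\ge\lambda_j$, the ratio of the density of $\tau_i$ to that of $\tau_j$ is nonincreasing. For $s<t$, the pair $(\tau_i,\tau_j)$ thus has at least as much density at $(s,t)$ as at $(t,s)$. The sign $\epsilon:=\operatorname{sign}(\tau_j-\tau_i)$ therefore has nonnegative conditional mean. Summing over pairs $i\le k<j$ gives
$$
\mathbb P\{a\le k<b\}\ge\mathbb P\{b\le k<a\},
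$$
which proves the first claim.

For the second claim, note that $U_i$ and $U_j$ are conditionally uniform on the intervals $q_i(\mathcal I)$ and $q_j(\mathcal I)$. Write
$$
U_i=c_i+l_i\xi,\qquad U_j=c_j+l_j\xi',
$$
where $\xi,\xi'$ are independent and uniform on $[-1/2,1/2]$ and $l_i,l_j\in[0,1]$. Because $q_i\ge q_j$, the midpoints satisfy $c_i\ge c_j$. Now
$$
U_b-U_a=\epsilon\,(U_j-U_i)\le\epsilon\,(c_j-c_i)+|l_j\xi'-l_i\xi|.
$$
The first term has nonpositive conditional mean. The mean of the second term is convex and even in each of $l_i$ and $l_j$, so it is at most $\mathbb E|\xi'-\xi|=1/3$. ∎

### 3.3. Proof of Theorem 1.1

We prove the two bounds in turn. Sharpness is Proposition A.1.

*Proof of (1.2).* The trace in (3.1) is at least the sum of the $k$ smallest eigenvalues of $(I+tA^*A)^{-1}$. Thus
$$
R(\mathsf T)\ge R_\star:=\int p\sum_{j\le k}(1-q_j)\,\frac{dt}t=\int p\sum_{j>k}q_j\,\frac{dt}t, \tag{3.3}
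$$
where the last equality is (3.2). Add the two expressions for $R_\star$. Apply Lemma 3.2 with $\psi_j(q)=1/q$ for $j\le k$ and $\psi_j(q)=1/(1-q)$ for $j>k$. Discarding nonnegative terms and using Lemma 3.3, we obtain
$$
2R_\star=\mathbb E\bigl[U_a\psi_a(U_a)+(1-U_b)\psi_b(U_b)\bigr]\ge\mathbb P\{a\le k\}+\mathbb P\{b>k\}\ge1.\qquad∎
$$

*Proof of (1.3).* Let $v_1,\dots,v_\rho$ be the right singular vectors of $A$. Draw a pair of $k$-element sets $(\mathsf T,\mathsf J)$ with probability
$$
\bigl|\det\bigl(A_{\mathsf T}\,[v_j]_{j\in\mathsf J}\bigr)\bigr|^2\big/e_k(H).
$$
By the Cauchy–Binet formula, $\mathsf T\sim\operatorname{VS}_k(A)$, and $\mathsf J$ has probabilities proportional to $\prod_{j\in\mathsf J}\lambda_j$. Given $\mathsf T$, the set $\mathsf J$ is a volume sample from the orthonormal matrix $[v_1\cdots v_\rho]^*V_{\mathsf T}$. Its inclusion probabilities are therefore the squared row norms $\|V_{\mathsf T}^*v_j\|^2$. Hence (3.1) reads
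$$
R(\mathsf T)=\mathbb E\Bigl[\sum_{j\in\mathsf J}\phi_j\Bigm|\mathsf T\Bigr],\qquad\phi_j:=\int p\,(1-q_j)\frac{dt}t\in[0,h].
$$

Put $\theta_j:=\mathbb P\{j\in\mathsf J\}$ and $d:=\sum_j\theta_j(1-\theta_j)$. Since $\mathbb E R(\mathsf T)=1$, we have $\sum_j\theta_j\phi_j=1$. Combining this with (3.2) and $\sum_j\theta_j=k$ gives $\sum_j(1-\theta_j)(h-\phi_j)=1$. Consequently,
$$
hd=\sum_j\theta_j(1-\theta_j)\bigl[\phi_j+(h-\phi_j)\bigr]\le2.
$$

For $i\ne j$, let $e_s'$ denote the elementary symmetric polynomials of the eigenvalues other than $\lambda_i$ and $\lambda_j$, with $e'_{-1}=0$. Let $c_{ij}$ be the covariance of the indicators of $i\in\mathsf J$ and $j\in\mathsf J$. Then
$$
\theta_i=\frac{\lambda_i(e'_{k-1}+\lambda_je'_{k-2})}{e_k(H)},\qquad c_{ij}=\frac{\lambda_i\lambda_j\bigl(e'_ke'_{k-2}-(e'_{k-1})^2\bigr)}{e_k(H)^2}\le0, \tag{3.4}
$$
where the sign follows from Newton's inequalities. Because $|\mathsf J|$ is constant, $\sum_{j\ne i}|c_{ij}|=\theta_i(1-\theta_i)$. Therefore
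$$
\operatorname{Var}R(\mathsf T)\le\operatorname{Var}\sum_{j\in\mathsf J}\phi_j=\frac12\sum_{i\ne j}|c_{ij}|(\phi_i-\phi_j)^2\le\frac{h^2d}2\le\frac2d.
$$
The total variation distance equals $\frac12\mathbb E|R(\mathsf T)-1|$, so it is at most $(2d)^{-1/2}$.

It remains to bound $d$ from below. By (3.4), $\theta_i\ge\theta_j\ge(\lambda_j/\lambda_i)\theta_i$ for $i<j$. Let
$$
\mu:=\sum_{j\le k}(1-\theta_j)=\sum_{j>k}\theta_j.
$$
Monotonicity gives $d\ge\theta_k\mu+(1-\theta_k)\mu=\mu$. Setting $\theta_j=0$ for $j>\rho$, we conclude that
$$
2d\ge2\mu\ge\sum_{i=1}^k\bigl(1-\theta_{k+1-i}+\theta_{k+i}\bigr)\ge\sum_{i=1}^k\frac{\lambda_{k+i}}{\lambda_{k+1-i}}.\qquad∎
$$

## 4. Exact volume sampling by rejection

Repeating the test (1.4) until it accepts gives Algorithm 1. The expression (1.4) is a valid probability because appending a column cannot decrease a singular value.

> **Algorithm 1.** Exact volume sampling by ARP
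>
> **Input:** Matrix $A\in\mathbb C^{m\times n}$, subset size $k\le\operatorname{rank}A$
> **Output:** Subset $\mathsf S\sim\operatorname{VS}_k(A)$
>
> 1. Draw fresh Gaussians $\Omega\in\mathbb C^{n\times k}$ and $\omega\in\mathbb C^n$.
> 2. Set $Y\gets A\Omega$ and $Q\gets\operatorname{orth}(Y)$.
> 3. Set $\mathsf S\gets\text{RandomlyPivotedQR}(Q^*)$.
> 4. Set $y\gets A(\omega-A_{\mathsf S}^\dagger A_{\mathsf S}\omega)$.
> 5. With probability (1.4), return $\mathsf S$. Otherwise, go to step 1.

Correcting a random compression by a ratio of determinants is also the idea behind intermediate sampling [DCV19, CDV20]. Those methods first approximate the kernel in order to bound the ratio. Algorithm 1 needs no such approximation.

### 4.1. Exactness

Selecting $\mathsf T$ biases the sketch toward the span of the selected rows. The residual vector adds just enough mass in the complementary directions to cancel this bias, so the enlarged sketch carries no information about $\mathsf T$.

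**Lemma 4.1 (The residual completes the sketch).** *Let $\ell\ge k$, and let $\Omega\in\mathbb C^{n\times\ell}$, $\omega\in\mathbb C^n$, and $\Gamma\in\mathbb C^{n\times(\ell+1)}$ be independent Gaussians. Set*
$$
Y:=A\Omega,\qquad y_{\mathsf T}:=A(I-V_{\mathsf T}V_{\mathsf T}^*)\omega,\qquad Z:=A\Gamma.
$$
*Then, for every measurable $F\ge0$,*
$$
\mathbb E\bigl[\det(A_{\mathsf T}\Omega\Omega^*A_{\mathsf T}^*)\,F(YY^*+y_{\mathsf T}y_{\mathsf T}^*)\bigr]=\frac{\ell!}{(\ell-k)!}\,\det H(\mathsf T,\mathsf T)\;\mathbb E\,F(ZZ^*).
$$

For $k=n$, this is the classical fact that weighting a Wishart matrix by its determinant raises its degrees of freedom. Dereziński, Warmuth, and Hsu [DWH19] used that fact to generate volume-rescaled Gaussian designs. The general case can be read off from the Bartlett decomposition, but a direct proof is just as short.

*Proof.* Complete $V_{\mathsf T}$ to a unitary matrix $[V_{\mathsf T}\ V_\perp]$, and put $\widetilde\omega:=V_\perp V_\perp^*\omega$. It suffices to prove the identity with $F$ evaluated at $\Omega\Omega^*+\widetilde\omega\widetilde\omega^*$ on the left and at $\Gamma\Gamma^*$ on the right. Both sides then define finite measures on the psd cone. By uniqueness of Laplace transforms, we may take $F(X)=e^{-\operatorname{tr}(\Theta X)}$ with $\Theta$ psd.

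Set $C:=(I+\Theta)^{-1}$. Applying (2.4) to each column, followed by (2.3) and (2.2), gives
$$
\mathbb E\bigl[\det(A_{\mathsf T}\Omega\Omega^*A_{\mathsf T}^*)\,e^{-\operatorname{tr}(\Omega^*\Theta\Omega)}\bigr]=\frac{\ell!}{(\ell-k)!}\det H(\mathsf T,\mathsf T)\,(\det C)^\ell\det(V_{\mathsf T}^*CV_{\mathsf T}).
$$
By (2.4) and Jacobi's identity for complementary minors,
$$
\mathbb E\,e^{-\widetilde\omega^*\Theta\widetilde\omega}=\frac1{\det(V_\perp^*C^{-1}V_\perp)}=\frac{\det C}{\det(V_{\mathsf T}^*CV_{\mathsf T})}.
$$
Multiply the two displays. The factor $\det(V_{\mathsf T}^*CV_{\mathsf T})$ cancels, and $(\det C)^{\ell+1}=\mathbb E\,e^{-\operatorname{tr}(\Theta\Gamma\Gamma^*)}$. ∎

*Proof of Theorem 1.2: exactness.* Let $\Delta(X)$ denote the product of the $k$ largest eigenvalues of a psd matrix $X$. The acceptance probability (1.4) is $\det(Y^*Y)/\Delta(YY^*+yy^*)$, and its numerator cancels the denominator in (2.1). Lemma 4.1 with $\ell=k$ gives
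$$
\mathbb P\{\mathsf S=\mathsf T,\ \text{accept}\}=\mathbb E\,\frac{|\det(A_{\mathsf T}\Omega)|^2}{\Delta(YY^*+y_{\mathsf T}y_{\mathsf T}^*)}=\alpha\operatorname{vs}(\mathsf T),
$$
where
$$
\alpha:=k!\,e_k(H)\;\mathbb E\,\frac1{\Delta(ZZ^*)}. \tag{4.1}
$$
The number $\alpha$ does not depend on $\mathsf T$. Hence it is the probability of acceptance, and the accepted set has distribution $\operatorname{VS}_k(A)$. ∎

### 4.2. The acceptance probability

Bounding $\Delta\le e_k$ and applying Jensen's inequality to (4.1) gives only $\alpha\ge1/(k+1)$. For a constant bound, we need to control the smallest singular value of $Z$ for an arbitrary spectrum. We do so through the decay rate of the density $f_W$ in Lemma 2.1.

*Proof of Theorem 1.2: acceptance probability.* The matrix $W:=Z^*Z$ has order $k+1\le\rho$ and is almost surely positive definite. Let $w$ be its smallest eigenvalue, so that $1/\Delta(ZZ^*)=w/\det W$. Define the random function
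$$
g(t):=k!\,e_k(H)\,\frac{f_W(t)}{\det W}.
$$
Lemma 2.1 with $\ell=k+1$ and $F=1$, together with $\int f_W\,dt=1$, gives
$$
\mathbb E\,g(t)=p(t),\qquad\alpha=\int\mathbb E[w\,g(t)]\,dt. \tag{4.2}
$$

The density $f_W$ is the convolution of $we^{-wt}$ with a positive density $f$ on $(0,\infty)$. Thus
$$
e^{wt}f_W(t)=w\int_0^te^{ws}f(s)\,ds
$$
is positive and increasing. Comparing its values at $t$ and $3t$ shows that $2tw\ge\log\bigl(g(t)/g(3t)\bigr)$. For any $c>0$, the inequality $\log x\ge1-1/x$ now yields
$$
2t\,w\,g(t)\ge g(t)\log c+g(t)-c\,g(3t).
$$
Choose $c=p(t)/p(3t)$ and take expectations. The last two terms cancel by (4.2), leaving
$$
\alpha\ge\frac12\int p(t)\log\frac{p(t)}{p(3t)}\,\frac{dt}t.
$$
The logarithm equals $\sum_j\log(1+2q_j)-k\log3$, which is bounded. Using (3.2), we obtain
$$
\alpha\ge\frac12\int p\sum_j\bigl[\log(1+2q_j)-q_j\log3\bigr]\frac{dt}t. \tag{4.3}
$$

To bound the bracket, fix $q\in[0,1]$ and let $\varphi(s):=\log(1-q+qe^s)$. Then $\varphi(0)=0$, $\varphi'(0)=q$, and
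$$
\varphi''(s)=\frac{q(1-q)e^s}{(1-q+qe^s)^2}\ge q(1-q)e^{-s}\quad\text{for }s\ge0.
$$
Integrating twice up to $s=\log3$ gives
$$
\log(1+2q)-q\log3\ge\bigl(\log3-\tfrac23\bigr)\,q(1-q).
$$
Finally, Lemma 3.2 with $\psi_j=1$ and Lemma 3.3 give
$$
\int p\sum_jq_j(1-q_j)\frac{dt}t=1-\mathbb E[U_b-U_a]\ge\frac23.
$$
Substituting both bounds into (4.3) shows that $\alpha\ge\frac13(\log3-\frac23)>0.1439>\frac17$. ∎

## 5. Volume sampling from a sketch alone

Algorithm 1 revisits $A$ after choosing $\mathsf S$, both to read the selected rows and to form $y$. We can avoid this second visit by extracting $y$ from $k+1$ additional sketch columns. Oversampling also improves the acceptance probability.

> **Algorithm 2.** One-pass volume sampling
>
> **Input:** Sketches $Y=A\Omega$ and $X=A\Psi$, with independent Gaussians $\Omega\in\mathbb C^{n\times\ell}$ and $\Psi\in\mathbb C^{n\times(k+1)}$, where $\ell\ge k$
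> **Output:** Subset $\mathsf S$, or failure
>
> 1. Draw $\mathsf S\sim\operatorname{VS}_k(Y)$.
> 2. Find a unit vector $v$ with $X(\mathsf S,:)v=0$, and set $y\gets Xv$.
> 3. With probability $e_k(YY^*)/e_k(YY^*+yy^*)$, return $\mathsf S$. Otherwise, report failure.

Step 1 is the usual spectral sampler applied to the small matrix $Y$ [KT11]. It chooses $k$ left singular vectors with probability proportional to the product of their squared singular values, and then runs ARP on that basis.

**Theorem 5.1 (One-pass volume sampling).** *Let $A$ have rank at least $k$. Algorithm 2 succeeds with probability at least $1-k/(\ell+1)$, and conditionally on success $\mathsf S\sim\operatorname{VS}_k(A)$. In particular, for $\ell=2k-1$, a sketch with $3k$ columns in total yields an exact sample with probability at least $1/2$.*

*Proof.* Fix $\mathsf T$, and let $\Pi:=V_{\mathsf T}V_{\mathsf T}^*$. The null vector $v$ of $A_{\mathsf T}\Psi$ can be chosen as a function of $\Pi\Psi$, and it satisfies $\Pi\Psi v=0$. The matrix $(I-\Pi)\Psi$ is independent of $\Pi\Psi$. Hence $Xv=A(I-\Pi)\Psi v$ has the law of $y_{\mathsf T}$ and is independent of $\Omega$. By Lemma 4.1,
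$$
\mathbb P\{\mathsf S=\mathsf T,\ \text{success}\}=\mathbb E\,\frac{\det(A_{\mathsf T}\Omega\Omega^*A_{\mathsf T}^*)}{e_k(YY^*+y_{\mathsf T}y_{\mathsf T}^*)}=\operatorname{vs}(\mathsf T)\cdot\frac{\ell!\,e_k(H)}{(\ell-k)!}\,\mathbb E\,\frac1{e_k(ZZ^*)}.
$$
This proves exactness. Summing (2.3) over principal minors gives
$$
\mathbb E\,e_k(ZZ^*)=\frac{(\ell+1)!}{(\ell+1-k)!}\,e_k(H).
$$
By Jensen's inequality, the probability of success is at least $(\ell+1-k)/(\ell+1)$. ∎

The columns of $X$ and $Y$ are independent complex normal vectors with covariance $H$. Repeating Algorithm 2 therefore turns at most $6k$ such vectors, in expectation, into an exact sample from the $k$-DPP of their *unknown* covariance. A fixed sketch with $3k\lceil\log_2(1/\delta)\rceil$ columns fails with probability at most $\delta$.

**Remark 5.2 (Real embeddings).** For real $A$, Algorithm 2 has a version with real Gaussians. The real analogue of (2.4) has weight $e^{-\omega^\top\Theta\omega/2}$ and denominator $\det(I+\Theta)^{1/2}$, while (2.3) is unchanged. The cancellation in Lemma 4.1 then requires two independent residual vectors, and $\Gamma$ has $\ell+2$ columns. Accordingly, give $\Psi$ a total of $k+2$ columns and replace $v$ by two orthonormal null vectors. The same proof gives exactness and success probability at least
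$$
\frac{(\ell+2-k)(\ell+1-k)}{(\ell+2)(\ell+1)}.
$$
For $\ell=3k-1$, this exceeds $4/9$ and uses $4k+1$ real products.

## 6. End-to-end guarantees

An exact sampler inherits every guarantee of volume sampling without loss. We record the one most relevant to interpolative decompositions. Write $[\![A]\!]_r$ for a best rank-$r$ approximation to $A$.

**Corollary 6.1 (Row subset selection).** *Let $A$ have rank at least $k$. Algorithm 1 uses fewer than seven trials in expectation. Each trial takes $k+1$ products with $A$, reads $k$ rows, and performs $\mathcal O((m+n)k^2)$ further operations. The output satisfies*
$$
\mathbb E\|A-\widehat A\|_{\rm F}^2\le\frac{k+1}{k+1-r}\,\|A-[\![A]\!]_r\|_{\rm F}^2\quad\text{for every }r\le k. \tag{6.1}
$$
*The same bound holds for Algorithm 2 with $\ell=2k-1$, repeated until success. In expectation, it uses at most $6k$ nonadaptive products and $\mathcal O(mk^2+nk)$ further operations.*

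*Proof.* The trials are independent, so Theorems 1.2 and 5.1 give the expected numbers of trials and show that $\mathsf S\sim\operatorname{VS}_k(A)$. The operation counts are those of QR factorizations and SVDs of matrices with $\mathcal O(k)$ rows or columns. Inequality (6.1) for $\mathsf S\sim\operatorname{VS}_k(A)$ is the theorem of Guruswami and Sinop [GS12]. ∎

At $r=k$, the factor $k+1$ is the best possible for any choice of $k$ rows [DRVW06]. The analyses in [CK24, Epp25] reach this factor by taking $Q$ from an exact SVD. Without the acceptance test, ARP on a $k$-column Gaussian sketch satisfies (6.1) at $r=k$ with no finite constant, as the example in Section 1.1 shows.

These results have three limitations. First, exactness relies on Gaussian embeddings. For a dense matrix, the cost is $\mathcal O(kmn)$, the same order as forming $\widehat A$, so we do not obtain the speed of the sparse embeddings in [Epp25]. Second, Theorems 1.1 and 1.2 are proved only for complex Gaussians, and the real case is covered only by Remark 5.2. Third, we do not claim that the constants $1/7$ and $6$ are sharp. We do not know whether $k+o(k)$ products suffice for exact sampling.

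## Appendix A. Optimality

We first show that the constant in (1.2) is sharp. It follows that no acceptance test applied to ARP can produce exact samples with a worst-case acceptance probability above $1/2$.

**Proposition A.1 (Optimality of the factor one half).** *For every $c>1/2$, there exist $A$, $k$, and $\mathsf T$ with $\mathbb P\{\mathsf S=\mathsf T\}<c\operatorname{vs}(\mathsf T)$.*

*Proof.* Fix $z>0$ and take $k>\max\{z,1\}$. Let $A$ be diagonal of order $2k$, with $\lambda_j=k/z$ for $j\le k$ and $\lambda_j=z/k$ for $j>k$. For $\mathsf T=\{1,\dots,k\}$, equality holds in (3.3). Thus
$$
R(\mathsf T)=\int\frac{z\,p(t)}{1+zt/k}\,dt,\qquad p(t)=\frac{\sum_{s=0}^k\binom ks^2(z/k)^{2s}}{\bigl(1+\frac z{kt}\bigr)^k\bigl(1+\frac{zt}k\bigr)^k}.
$$
Let $I_0$ and $K_1$ denote the modified Bessel functions. The numerator of $p(t)$ is at most $\sum_sz^{2s}/(s!)^2=I_0(2z)$ and converges to this value as $k\to\infty$. The integrand is bounded by $zI_0(2z)(1+zt/2)^{-2}$. By dominated convergence,
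$$
R(\mathsf T)\to zI_0(2z)\int e^{-z(t+1/t)}\,dt=2z\,I_0(2z)K_1(2z).
$$
Since $I_0(x)\sim e^x/\sqrt{2\pi x}$ and $K_1(x)\sim e^{-x}\sqrt{\pi/(2x)}$, this limit tends to $1/2$ as $z\to\infty$. ∎

Next, we show that the number of products is optimal up to a constant factor. We allow adaptive products with both $A$ and $A^*$, so reading a row counts as one product. Algorithms are assumed measurable. The proof uses the rotation argument familiar from matrix–vector lower bounds for rank testing [SWYZ21].

**Proposition A.2 (Optimality of the number of products).** *Let $m>k$ and $n\ge k$. Suppose an algorithm outputs a sample from $\operatorname{VS}_k(A)$ for every $A\in\mathbb C^{m\times n}$ of rank at least $k$. Then, for Lebesgue-almost every $A$, it uses at least $k$ products with probability one.*

*Proof.* We first prove a claim about deterministic algorithms.

*Claim.* Let $r<\min\{m',n'\}$, and suppose membership of $X$ in a set $\mathcal E\subseteq\mathbb C^{m'\times n'}$ is determined by $r$ adaptive products with $X$ or $X^*$. Let $B\in\mathbb C^{m'\times r}$ and $C\in\mathbb C^{r\times n'}$ be independent Gaussians. If $\mathbb P\{BC\in\mathcal E\}=0$, then $\mathcal E$ is Lebesgue-null.

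We use induction on $r$. For $r=0$, the set $\mathcal E$ is empty or the whole space, and the hypothesis excludes the latter.

For $r\ge1$, conjugate transposition and unitary invariance let us assume that the first product reveals the first column of $X$. Let $c$ be the first column of $C$. Rotating the inner dimension so that $c$ lies on the first coordinate axis shows that
$$
BC\overset{\rm d}=\bigl[\ \|c\|\,u\ \ \big|\ \ uv^*+B'C'\ \bigr].
$$
Here $c,u,v,B',C'$ are independent Gaussians, and $B'C'$ has inner dimension $r-1$.

Consider the slice $\mathcal E_x:=\{X':[x\ X']\in\mathcal E\}$. Membership in any translate of this slice is determined by $r-1$ products. For almost every $(c,u,v)$, the matrix $B'C'$ lies in $\mathcal E_{\|c\|u}-uv^*$ with probability zero. By the induction hypothesis and translation invariance, $\mathcal E_{\|c\|u}$ is null. The vector $\|c\|u$ has an almost everywhere positive density, so Fubini's theorem proves the claim.

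Now fix a $k$-element set $\mathsf T$. Let $A_{\mathsf T}=BC$ with inner dimension $k-1$, and let the remaining rows of $A$ be Gaussian. Almost surely, $A$ has rank at least $k$ and $\operatorname{vs}(\mathsf T)=0$. The algorithm therefore outputs $\mathsf T$ with probability zero.

Fix the algorithm's random seed and the remaining rows. Let $\mathcal E$ be the set of values of $A_{\mathsf T}$ for which it outputs $\mathsf T$ after at most $k-1$ products. Each product with $A$ or $A^*$ can be simulated by one product with $A_{\mathsf T}$ or $A_{\mathsf T}^*$. By the claim, $\mathcal E$ is null for almost every choice of the seed and the remaining rows. Fubini's theorem and a union over $\mathsf T$ complete the proof. ∎
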